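# The statistical efficiency of Neighbor-Joining

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much sequence data Neighbor-Joining (NJ) needs on large trees in the Jukes–Cantor–Neyman model. On a Yule–Harding tree with $n$ leaves and mean edge length $\mu$, NJ has a sharp threshold at sample length $n^{8\mu+o(1)}$. It misses a constant fraction of the edges below the threshold and a vanishing fraction above it. On a uniformly random topology, with distances capped at the noise level, the threshold is $\exp(\Theta(\sqrt n))$. Thus NJ is statistically inefficient on almost all trees, and so is BioNJ.

A molecular clock reverses the conclusion. With a cap at the noise level, NJ recovers every clock-like tree with edge lengths below the Kesten–Stigum bound from $O(\log n\,(\log\log n)^2)$ sites, although almost every entry of its input is saturated. Finally, NJ is within logarithmic factors of optimal on almost all topologies when the edge lengths are comparable and the diameter is bounded.

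## 1 Introduction

How long must sequences be before a Neighbor-Joining tree can be trusted? The algorithm of Saitou and Nei (1987) is the standard distance-based method, and it is routinely applied to thousands of taxa. Csűrös (2002) compared it with his provably efficient HGT/FP algorithm on trees with up to 3135 leaves. NJ was the better method at low mutation probabilities and much the worse at high ones. He noted that neither NJ nor its variant BioNJ (Gascuel 1997) had been proved statistically efficient, and he traced the failures to the largest distances in the averages that NJ computes.

We answer the question in three regimes.

1. **Long trees without a clock (§2).** The accuracy of NJ is decided by the *typical* distance between leaves. Once that distance is too large to estimate, the term by which NJ corrects for unequal rates vanishes, and a constant fraction of the edges is lost. This gives the thresholds $n^{8\mu}$ and $\exp(\Theta(\sqrt n))$, on trees for which polylogarithmic samples suffice for other methods.
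2. **Long trees with a clock (§3).** The correction is not needed, and the saturated distances collectively retain enough signal. NJ then comes close to the information-theoretic limit.
3. **Short trees (§4).** Estimation errors largely cancel in the comparisons that NJ makes. On almost all topologies, the sample length needed is inversely proportional to the edge length rather than to its square.

### 1.1 The model of sequence evolution

Let $T$ be a rooted binary tree with $n$ leaves and edge lengths in $[f,g]$, where $f>0$. Let $\Psi(T)$ be its unrooted topology. A *clade* is the set of leaves below a node. We write $D[u,v]$ for the length of the path between $u$ and $v$, and $S_{uv}=e^{-D[u,v]}$ for their *similarity*.

A site assigns a label $\xi_u\in\mathbb Z_r$ to every node. The root label is uniform. Along an edge of length $t$, the label is copied with probability $e^{-t}$ and is otherwise redrawn uniformly. This is Neyman's model, and $r=4$ gives the Jukes–Cantor model. A sample consists of the leaf labels at $\ell$ independent sites.

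Throughout, $n\to\infty$ and $\ell=\ell(n)\to\infty$. The alphabet is fixed, and so are $f$ and $g$ except in §4. The letters $C,c$ denote positive constants depending only on fixed parameters. "With high probability" means with probability tending to one. A random count is $o(n)$ if its ratio to $n$ tends to zero in probability.

Let $x_{uv}=1$ if $\xi_u=\xi_v$, and $x_{uv}=-1/(r-1)$ otherwise. Then $\mathbb E x_{uv}=S_{uv}$. We use two standard representations.

*Characters.* With $\omega=e^{2\pi i/r}$, we have $x_{uv}=(r-1)^{-1}\sum_{j\ne0}\omega^{j(\xi_u-\xi_v)}$. Assign $j_v\in\mathbb Z_r$ to the nodes. The expectation of $\omega^{\sum j_v\xi_v}$ is zero unless $\sum j_v=0$, and in that case
$$
\mathbb E\,\omega^{\sum j_v\xi_v}=e^{-L},\tag{1}
$$
where $L$ is the total length of the edges below which the $j_v$ have nonzero sum.

*Vectors.* Identify the labels with the unit vectors pointing to the vertices of a centered regular simplex, and let $z_u$ represent $\xi_u$. Then $x_{uv}=\langle z_u,z_v\rangle$ and $\mathbb E[z_v\mid z_u]=S_{uv}z_u$. By reversibility, any node may serve as the root when generating a site.

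### 1.2 Earlier results on efficiency

A method is *statistically efficient* if samples of polynomial length let it recover $\Psi(T)$. Erdős et al. (1999) gave the first such methods, and showed that polylogarithmic length suffices for almost all trees under the uniform and Yule–Harding distributions. Csűrös (2002) achieved this in quadratic time. Below the Kesten–Stigum bound $g<\frac12\ln2$, logarithmic length suffices for specially designed algorithms (Mossel 2004; Daskalakis et al. 2011) and for maximum likelihood (Roch and Sly 2017), under balance or discretization assumptions.

Atteson (1999) proved that NJ is correct if every distance is estimated with error less than half the shortest edge length. This yields the sample length
$$
O\big(e^{2\Delta}f^{-2}\log n\big),\tag{2}
$$
where $\Delta$ is the largest distance between leaves. Lacey and Chang (2006) used a signal-to-noise analysis to show that polynomial length is insufficient on caterpillars. Mihaescu et al. (2009) found weaker deterministic conditions for success, and Gascuel and Steel (2016) studied independent Gaussian errors. To our knowledge, no threshold was known for NJ on random trees, and no subpolynomial guarantee on trees of logarithmic diameter.

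The closest precedent for §3 is due to Roch (2010). He showed that under a clock, WPGMA with *uncorrected* distances needs $O(\log n)$ sites below the Kesten–Stigum bound. We use his idea that averaging distances implicitly reconstructs ancestral sequences. The new difficulties are that the logarithm is taken before the average, and that the selection criterion of NJ involves the whole matrix.

### 1.3 Empirical distances

Let $\hat S_{uv}$ be the sample mean of $x_{uv}$. It may be negative, so the Jukes–Cantor distance needs a *cap* $\Lambda$:
$$
\hat D[u,v]=-\ln\max\{\hat S_{uv},e^{-\Lambda}\}.
$$
We assume that $\frac12\ln\ell-a_0\le\Lambda\le a_0\ln\ell$ for a constant $a_0$. The lower end is the *noise level*, where a similarity is comparable to its standard error. The upper end includes the convention of replacing only the undefined distances by a large number.

By Hoeffding's inequality, with high probability all pairs satisfy $|\hat S_{uv}-S_{uv}|\le C\sqrt{\ln n/\ell}$. Consequently,
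$$
\hat D[u,v]=D[u,v]+o(1)\quad\text{uniformly over pairs with }D[u,v]\le\tfrac12\ln\ell-\ln\ln n.\tag{3}
$$

### 1.4 The Neighbor-Joining algorithm

NJ maintains a partition of the leaves into $m$ *clusters*, initially singletons. Each leaf has a weight $w_u$, initially one, and the weights in each cluster sum to one. For distinct clusters put
$$
\hat D[X,Y]=\sum_{u\in X,\,v\in Y}w_uw_v\hat D[u,v],
$$
$$
Q(X,Y)=\hat D[X,Y]-\frac1{m-2}\Big(\sum_{Z\ne X}\hat D[X,Z]+\sum_{Z\ne Y}\hat D[Y,Z]\Big).
$$
NJ joins a pair minimizing $Q$, breaking ties arbitrarily, and halves the weights in both clusters. The last three clusters are attached to a central node.

Adding a constant to all distances from one cluster shifts all values of $Q$ equally (see Bryant 2005). This description is therefore equivalent to the usual one of Studier and Keppler (1988).

A *weighted variant* multiplies the weights in the two joined clusters by $\lambda$ and $1-\lambda$, where $\lambda\in[0,1]$ may depend on the data in any way. NJ and BioNJ are both weighted variants.

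For distinct clusters $X,Y,Y'$, expanding the definition gives
$$
Q(X,Y)-Q(X,Y')=\frac1{m-2}\sum_{Z\ne X,Y,Y'}\big(\hat D[X,Y]-\hat D[X,Y']-\hat D[Y,Z]+\hat D[Y',Z]\big).\tag{4}
$$

## 2 Statistical efficiency without a clock

We prove a failure criterion in §2.1 and a success criterion in §2.2. Both apply to deterministic trees. In §2.3 we show that they meet on random trees.

### 2.1 Saturated distances

**Definition 1.** Fix $\kappa$ and $\gamma>0$. A clade $G$ with at most $\kappa$ leaves is *skewed* if its children are $A\cup W$ and $B$, where $A$ and $W$ are sibling clades and
$$
D[a,u]\ge D[a,b]+\gamma\qquad\text{for all }a\in A,\ u\in W,\ b\in B.
$$
An output tree *preserves* $G$ if every clade contained in $G$ is one side of an edge of that tree.

In a skewed clade, $A$ is farther from its sibling than from $B$. NJ can join $A$ correctly only if the distances to outside leaves reveal that $W$ is long. We show that these distances cannot do so, however the weights are chosen.

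Fix a family of disjoint skewed clades. Define a matrix $N$ with a row $i=(G,u,b)$ for every $G$ in the family, $u\in W$ and $b\in B$. It has a column for every leaf $k$, and entries
$$
N_{ik}=\hat D[u,k]-\hat D[b,k]\quad(k\notin G),\qquad N_{ik}=0\quad(k\in G).
$$
There are at most $\kappa n$ rows. Put $\Gamma=1+|\Lambda-\frac12\ln\ell|$. Given $M\to\infty$, let $\delta$ be the fraction of the $n^2$ ordered leaf pairs whose distance is at most $\frac12\ln\ell+M$.

**Lemma 1.** *Every entry satisfies $\mathbb EN_{ik}^8\le C\Gamma^8$, and the operator norm satisfies*
$$
\mathbb E\|N\|^4\le Cn^4\big(\Gamma^4(\delta+e^{-M/2})+\Lambda^4/\ell\big).
$$

*Proof.* The function $\ln\max\{\cdot,\ell^{-1/2}\}$ is $\sqrt\ell$-Lipschitz, so
$$
\big|\hat D[u,k]-\min\{D[u,k],\tfrac12\ln\ell\}\big|\le\Gamma+\sqrt\ell\,|\hat S_{uk}-S_{uk}|.
$$
The last term has bounded eighth moment, and $D[u,b]\le2\kappa g$. This proves the first claim. The same bound holds if the sequence at $k$ is replaced by an independent uniform one, which corresponds to similarity zero.

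For the second claim, use
$$
\|N\|^4\le\operatorname{tr}\big((NN^{\mathsf T})^2\big)=\sum_{i,i',k,k'}N_{ik}N_{i'k}N_{ik'}N_{i'k'}.
$$
Write $i=(G,u,b)$ and $i'=(G',u',b')$. Call a term *remote* if the pairwise distances between $u,u',k,k'$ all exceed $\frac12\ln\ell+M$. At most $C\delta n^4$ terms are not remote, and each has expectation at most $C\Gamma^4$.

In a remote term, consider four nodes: the roots of $G$ and $G'$, and the leaves $k$ and $k'$. A nontrivial character of their labels has expectation at most $Ce^{-M}/\sqrt\ell$, because the edges counted in (1) include a path between two of the four nodes. By Parseval's identity, the $\chi^2$-divergence of their labels from independent uniform labels is at most $Ce^{-2M}/\ell$ per site. Over the whole sample, the total variation distance is therefore at most $Ce^{-M}$.

The sequences within $G$ and $G'$ are generated from their respective roots. We may thus make $G,G',k,k'$ independent. By coupling and the Cauchy–Schwarz inequality, this changes the expectation of the term by at most $C\Gamma^4e^{-M/2}$.

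It remains to bound the independent case. An empirical distance is a function $F$ of the difference of two sequences in $\mathbb Z_r^\ell$. Its value $F_j\in[0,\Lambda]$ depends only on the number $j$ of zero coordinates, and is monotone in $j$. Conditioning on all but one coordinate shows that every nontrivial Fourier coefficient satisfies
$$
|\hat F(\chi)|\le\sum_j\mathbb P\{\operatorname{Bin}(\ell-1,1/r)=j\}\,|F_{j+1}-F_j|\le C\Lambda/\sqrt\ell.
$$
Let $\bar F=F-\mathbb EF$. Averaging the term over the sequences at $k$ and $k'$ gives the square of a signed sum of four values of the convolution $\bar F*\bar F$. Each value has a uniform argument. The expectation is therefore at most
$$
16\sum_{\chi\ne1}|\hat F(\chi)|^4\le C\Lambda^4/\ell.\qquad\square
$$

**Theorem 1.** *If $\Gamma^8(\delta+e^{-M/2})\to0$, then every weighted variant of NJ preserves only $o(n)$ clades of the family.*

*Proof.* Let $w(t)\in[0,1]^n$ be the weight vector after $t$ joins. Its coordinates never increase, and each join reduces their sum by one. Hence
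$$
\|w(t)\|_2^2\le n,\qquad\|w(t)-w(t')\|_2^2\le|t-t'|.\tag{5}
$$
Fix $\eta>0$, and call row $i$ *active* if $\langle N_i,w(t)\rangle\ge\eta n$ for some $t$. We first show that only $o(n)$ rows are active.

Fix a large constant $b_0$ and put $J=\lceil b_0\Gamma^2\rceil$. Choose at most $J$ checkpoints so that every time is within $n/J$ of one of them. By (5), an active row satisfies either $|\langle N_i,w(t)\rangle|\ge\eta n/2$ at a checkpoint, or $\|N_i\|_2\sqrt{n/J}\ge\eta n/2$. The number of active rows is thus at most
$$
\frac{4J\|N\|^2}{\eta^2n}+\frac{4\sum_i\|N_i\|_2^2}{J\eta^2n}.
$$
This bound holds however the weights depend on the sample. By Lemma 1, the hypothesis, and $\Gamma,\Lambda=O(\ln\ell)$, the first term has expectation $o(n)$. The second has expectation at most $Cn/(b_0\eta^2)$. Since $b_0$ is arbitrary, the claim follows.

Now let $G$ be preserved. The central node of the output lies on the $G$-side of the corresponding edge for at most one $G$. For every other preserved $G$, all its subclades occur as clusters. In particular, $A$ and $W$ are joined at some step. At that step, every other cluster is contained in $B$ or is disjoint from $G$.

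Fix $\epsilon>0$. At most $\epsilon n$ of these steps have $m<\epsilon n$. Since $\ell\to\infty$, all but $o(n)$ clades of the family have all their internal distances estimated within $\gamma/4$. For a remaining $G$, choose a current cluster $B'\subseteq B$. From $Q(A,W)\le Q(A,B')$ and (4),
$$
\sum_{Z\ne A,W,B'}\big(\hat D[W,Z]-\hat D[B',Z]\big)\ge(m-3)\gamma/2.
$$
The clusters inside $B$ contribute $O(1)$. The rest of the sum is a convex combination of the numbers $\langle N_i,w(t)\rangle$ over rows belonging to $G$. So $G$ has an active row for $\eta=\epsilon\gamma/4$. At most $\epsilon n+o(n)$ clades are therefore preserved, for every $\epsilon$. $\square$

### 2.2 Tolerating a few remote leaves

Bound (2) requires every distance to be accurate. The next theorem shows that a small set of leaves with arbitrary errors can do only limited damage.

**Theorem 2.** *Suppose that after deleting $b$ leaves, where $(b+1)\Lambda=o(n)$, all remaining pairs are at distance at most $\frac12\ln\ell-\ln\ln n$. Then for every fixed $\kappa$, NJ recovers all but $o(n)$ of the clades with at most $\kappa$ leaves.*

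*Proof.* Assume (3). Call the deleted leaves *bad*, and let $\beta(X)$ be their total weight in a cluster $X$. A *block* is a maximal clade with at most $\kappa$ leaves. We discard the blocks that contain bad leaves.

A block is *spoiled* by the first join that involves a cluster properly contained in it and is not a join of sibling clades. Until then, the clusters properly inside it are clades. One join spoils at most two blocks, and at most one unspoiled block is incomplete at the end. It suffices to show, for fixed $\epsilon>0$, that $o(n)$ spoiling joins occur with $m\ge\epsilon n$.

Suppose that the join $(A,B)$ spoils $G$, with $A\subsetneq G$. Define $D^*$ and $Q^*$ using true distances, after moving every bad leaf to the position of one good leaf outside $G$. All entries of $D^*$ and $\hat D$ lie in $[0,\Lambda]$. Since $b\Lambda=o(m)$,
$$
|Q(X,Y)-Q^*(X,Y)|\le3\Lambda\big(\beta(X)+\beta(Y)\big)+o(1).\tag{6}
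$$

Let $p$ be the parent of the root of $G$. Let $h(X)$ be the weighted mean distance from $p$ to the moved leaves of $X$, and put $\bar h=\sum_Zh(Z)/(m-2)$. We have $D^*[X,Z]\le h(X)+h(Z)$, with equality if exactly one of $X,Z$ lies in $G$. At most $\kappa$ clusters lie in $G$, and $\Lambda=o(m)$.

It follows that two clusters $X,Y\subset G$ with lowest common ancestor $v$ satisfy
$$
Q^*(X,Y)=-2\bar h-2D[p,v]+o(1),
$$
whereas $Q^*(A,B)\ge-2\bar h-o(1)$ if $B$ lies outside $G$.

In either case, some pair of sibling clusters in $G$ has $Q^*$-value at most $Q^*(A,B)-2f+o(1)$. If $B$ is outside $G$, any sibling pair will do. If $B$ is inside, take a sibling pair whose parent is strictly below the common ancestor of $A$ and $B$.

Since NJ chose $(A,B)$, inequality (6) forces $\beta(B)\ge f/(3\Lambda)$. The join halves this weight, so the total bad weight drops by at least $f/(6\Lambda)$. This can happen at most $6b\Lambda/f=o(n)$ times. $\square$

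### 2.3 Random trees

In a *Yule–Harding* tree, a clade with $k$ leaves gives a uniformly chosen number in $\{1,\dots,k-1\}$ to its left child. A *uniform* tree is drawn uniformly from the rooted leaf-labeled binary trees. We use the following classical facts.

- **(F1)** In both models, each fixed rooted shape occurs as at least $cn$ clades with high probability (Aldous 1991).
- **(F2)** A Yule–Harding tree has on average $2n/(k(k+1))$ clades of size $k<n$. The number of edges from the root to a random leaf is distributed as a sum of independent Bernoulli variables with means $2/j$, for $2\le j\le n$ (Aldous 1991; Mahmoud 1992).
- **(F3)** A uniform tree has height $O(\sqrt n)$ in probability (Flajolet and Odlyzko 1982).
- **(F4)** With $k=n-2$, the number of unrooted topologies in which two given leaves are separated by $j$ internal nodes is $j(2k-j-1)!/\big((k-j)!\,2^{k-j}\big)$ (see Steel and Penny 1993).

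The count in (F4), divided by $j$, is nonincreasing in $j$. The corresponding probability is therefore at most $j/(2n-5)$.

**Theorem 3.** *There is a constant $c_0=c_0(f,g)>0$ for which the following hold.*

*(a) Let $T$ be a Yule–Harding tree with i.i.d. edge lengths in $[f,g]$ of mean $\mu$, and fix $\epsilon>0$. If $\ell\le n^{8\mu-\epsilon}$, then with high probability every weighted variant of NJ misses at least $c_0n$ edges. If $\ell\ge n^{8\mu+\epsilon}$, then NJ misses $o(n)$ edges.*

*(b) Let $T$ be a uniform tree with arbitrary edge lengths in $[f,g]$. Suppose that $\ln\ell=o(\sqrt n)$ and $\Lambda=\frac12\ln\ell+O(1)$, or that $\ln\ell\le n^{1/11}$ with any cap allowed in §1.3. Then with high probability every weighted variant misses at least $c_0n$ edges. If $\ln\ell/\sqrt n\to\infty$, then NJ recovers $\Psi(T)$ with high probability.*

*Proof.* In Definition 1, take single leaves for $A$ and $B$, and a complete binary tree of height $\lceil3g/f\rceil$ for $W$. This shape is skewed with $\gamma=2f$ for all admissible edge lengths. By (F1), it has at least $cn$ copies, which are disjoint. Each copy that is not preserved accounts for its own missing edge. For the lower bounds, it remains to verify the hypothesis of Theorem 1 in probability, and then to condition on $T$.

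(a) By (F2) and Chernoff's bound, for each $\eta>0$ the distance from the root to a random leaf is within $\eta\ln n$ of $2\mu\ln n$, except with probability $n^{-c}$. Two distinct random leaves of a clade of size $k$ fall into the same child with probability $\frac23\cdot\frac{k-2}{k-1}$. Their common ancestor is therefore at least $j$ edges below the root with probability at most $(2/3)^j$.

By Markov's inequality, with high probability all but an $n^{-c}$ fraction of leaf pairs are at distance greater than $(4\mu-\epsilon/4)\ln n$. For $\ell\le n^{8\mu-\epsilon}$, Theorem 1 applies with $M=(\epsilon/4)\ln n$ and $\Gamma=O(\ln n)$.

For $\ell\ge n^{8\mu+\epsilon}$, delete the leaves farther than $(2\mu+\epsilon/8)\ln n$ from the root. With high probability there are at most $n^{1-c}$ of them. If $\ln\ell\le\ln^2n$, Theorem 2 applies. By (F2), the expected number of clades with more than $\kappa$ leaves is at most $2n/\kappa+1$, and $\kappa$ is arbitrary. If $\ln\ell>\ln^2n$, then (3) covers all pairs, since (F2) and a union bound give height $O(\ln n)$. Atteson's theorem then applies.

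(b) By (F4), $\mathbb E\delta\le C(\ln\ell+M)^2/n$. Take $M=n^{1/11}$. Under the first assumption, $\Gamma=O(1)$ and $\mathbb E\delta\to0$. Under the second, $\Gamma^8\,\mathbb E\delta=O(n^{-1/11})$. Theorem 1 applies in both cases. The last assertion follows from (F3), (3) and Atteson's theorem. $\square$

## 3 Statistical efficiency with a clock

A tree is *clock-like* if all leaves are at the same distance $H$ from the root. Then $f\log_2n\le H\le g\log_2n$. Let $y_v$ be the *height* of a node, that is, its distance to the leaves below it. A clade $X$ has the height $y_X$ of its root. It carries the weights that NJ assigns when it forms $X$ correctly: $2^{-j}$ for a leaf $j$ edges below that root.

In this section the cap is given by $e^{-\Lambda}=\tau=K/\sqrt\ell$, where $K\ge1$ is a constant. Define
$$
\phi(x)=\ln\max\{x/\tau,1\},\qquad U[u,v]=\Lambda-\hat D[u,v]=\phi(\hat S_{uv}).
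$$
We extend $U$ to clusters by weighted averaging. NJ then maximizes the *score*
$$
U[X,Y]-\rho_X-\rho_Y,\qquad\rho_X=\frac1{m-2}\sum_{Z\ne X}U[X,Z].
$$

### 3.1 Averages of nonlinear distance estimates

Let $\alpha$ be a probability vector supported on a clade. Put
$$
a_v=\sum_{u\text{ below }v}\alpha_uS_{vu},\qquad V(\alpha)=\sum_va_v^2,
$$
where $v$ ranges over the nodes of the clade's subtree, including its root and leaves.

**Lemma 2.** *Let $\alpha,\alpha'$ be two such vectors, let each $\phi_{uv}$ be $1$-Lipschitz, and put $F=\sum_{u,v}\alpha_u\alpha'_v\phi_{uv}(\hat S_{uv})$. For $1\le t\le\ell$,*
$$
\mathbb P\Big\{|F-\mathbb EF|>C\sqrt{V(\alpha)V(\alpha')\,t/\ell}\Big\}\le2e^{-t}.
$$

*Proof.* At one site, let $Y=\sum_u\alpha_uz_u$. If $o$ is the root of the clade and $p(v)$ is the parent of $v$, then
$$
Y=a_oz_o+\sum_{v\ne o}a_v\big(z_v-S_{p(v)v}\,z_{p(v)}\big).
$$
Taken from the top down, the summands are martingale differences of norm at most $2a_v$. Azuma's inequality in each coordinate gives $\|Y\|_{L^q}\le C\sqrt{qV(\alpha)}$ for $q\ge1$. (Related bounds appear in Peres and Roch 2011.) Define $Y'$ from $\alpha'$, and put $\sigma=\sqrt{V(\alpha)V(\alpha')}$. By Cauchy–Schwarz,
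$$
\Big\|\sum_{u,v}\alpha_u\alpha'_vx_{uv}\Big\|_{L^q}=\|\langle Y,Y'\rangle\|_{L^q}\le Cq\sigma.\tag{7}
$$

Now reveal the sites one at a time. Each $x_{uv}$ takes only two values, so an increment of the Doob martingale of $F$ has the form
$$
\sum_{u,v}\alpha_u\alpha'_v\,c_{uv}(x_{uv}-S_{uv}).
$$
The coefficients are determined by the earlier sites and satisfy $|c_{uv}|\le1/\ell$.

By (1), every product of variables $x_{uv}$ has nonnegative expectation, as in the first inequality of Griffiths (1967). Expanding an even power therefore gives, for any such coefficients,
$$
\mathbb E\Big(\sum\alpha_u\alpha'_vc_{uv}x_{uv}\Big)^q\le\ell^{-q}\,\mathbb E\Big(\sum\alpha_u\alpha'_vx_{uv}\Big)^q.
$$
By (7), each increment has conditional $L^q$ norm at most $Cq\sigma/\ell$, for all $q\ge1$. Its conditional moment generating function is thus at most $\exp(C\lambda^2\sigma^2/\ell^2)$ for $|\lambda|\le c\ell/\sigma$. Multiply over the sites and apply Markov's inequality with $\lambda=\pm c\sqrt{t\ell}/\sigma$. $\square$

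Let $\Phi(S)$ be the expectation of $U[u,v]$ for two leaves of similarity $S$. The next lemma shows that $\Phi$ keeps a useful slope far below the noise level.

**Lemma 3.** *We have $0\le\Phi'\le\sqrt\ell$. There is $c_1=c_1(r,f,K)>0$ such that, for large $\ell$ and $0<s\le1/2$,*
$$
\Phi(s)-\Phi(se^{-2f})\ge c_1\min\{1,s\sqrt\ell\}.
$$

*Proof.* Let $Z$ be the contribution of the first $\ell-1$ sites to $\hat S$. Differentiating the binomial law shows that $\Phi'(S)$ is the expected mean slope of $\phi$ on the interval
$$
\big[Z-\tfrac1{(r-1)\ell},\ Z+\tfrac1\ell\big].
$$
This slope lies in $[0,1/\tau]$, which proves the first claim.

For $S\le1/2$, the Berry–Esseen theorem gives probability at least $c$ to the event $\sqrt\ell(Z-S)\in[K+1,K+2]$. On this event, the interval lies inside $[\tau,\,S+(K+3)/\sqrt\ell]$. Hence $\Phi'(S)\ge c/(S+(K+3)/\sqrt\ell)$. Integrate from $se^{-2f}$ to $s$. $\square$

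### 3.2 The correction terms

The current partition depends on the sample, so Lemma 2 cannot be applied to $\rho_X$ directly. We bound $\rho_X$ by a sum over a deterministic family. Let $\mathcal L(y)$ be the set of clades with height in $[y-g,y+f)$.

**Lemma 4.** *Fix $0<\epsilon\le1$, and suppose that $\ln\ell\le(4-\epsilon)fH/g$. With high probability, for every leaf $u$ and every height $y\le\frac14\ln\ell$ of an internal node,*
$$
\sum_{Z\in\mathcal L(y)}U[u,Z]\le\frac2K\,|\mathcal L(y)|.
$$

*Proof.* Let $\alpha$ be the average of the weight vectors of the clades in $\mathcal L(y)$. Put $y^*=(1-\epsilon/8)fH/g$. Then $y^*-\frac14\ln\ell\ge c\ln n$.

The maximal clades of height less than $y$ belong to $\mathcal L(y)$, and each is at least $(H-y)/g$ edges below the root. So $|\mathcal L(y)|\ge2^{(H-y)/g}$. A maximal clade of height at most $y^*$ contains every member of $\mathcal L(y)$ that it meets, and there are at most $C2^{(y^*-y)/f}$ of these. Its $\alpha$-mass is therefore at most
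$$
C2^{y^*/f-H/g}\le Cn^{-c}.\tag{8}
$$

Write $\alpha(v)$ for the mass below $v$, so that $a_v=\alpha(v)e^{-y_v}$. By (8), every $a_v$ is at most $Cn^{-c}$. Also, $\sum_va_v\le\sum_{j\ge0}e^{-jf}$. Thus $V(\alpha)\le Cn^{-c}$.

The point mass at $u$ has $V=1$, and $\phi$ is $\sqrt\ell$-Lipschitz. We may assume $\ell\ge5\ln n$, the only case used below, and take this as part of the hypothesis. Lemma 2 with $t=5\ln n$ shows that all the sums $\sum_v\alpha_vU[u,v]$ are within $o(1)$ of their means.

By (8), the leaves whose common ancestor with $u$ has height at most $y^*$ contribute at most $C\Lambda n^{-c}=o(1)$ to the mean. Every other leaf satisfies
$$
\mathbb EU[u,v]\le\mathbb E|\hat S_{uv}|/\tau\le\big(1+\sqrt\ell\,e^{-2y^*}\big)/K=(1+o(1))/K.\qquad\square
$$

### 3.3 Recovering the topology

Define
$$
R=\sum_{j\ge0}2^{-j}e^{2\min\{jg,H\}}.
$$
There are at most $2^j$ nodes $j$ edges below the root of a clade $X$. Each carries weight $2^{-j}$ and has height at least $y_X-\min\{jg,H\}$. The weight vector of $X$ therefore has $V\le Re^{-2y_X}$. If $g<\frac12\ln2$, then $R=O(1)$.

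**Theorem 4.** *Fix $0<\epsilon\le1$. For every sufficiently large constant $K$, there is a constant $C_1$ such that NJ, with cap $\Lambda=\ln(\sqrt\ell/K)$, recovers the topology of any clock-like tree with high probability whenever*
$$
C_1R^2\ln n\,(\ln\ell)^2\le\ell\le\exp\big((4-\epsilon)fH/g\big).
$$
*In particular, if $g<\frac12\ln2$, it succeeds for $C\ln n\,(\ln\ln n)^2\le\ell\le n^c$.*

*Proof.* Assume the conclusion of Lemma 4. All leaf pairs from two disjoint clades $X,Y$ have the same similarity $S_{XY}$. By Lemma 2 and a union bound, with high probability all such clades satisfy
$$
\sum_{u\in X,v\in Y}w_uw_v|\hat S_{uv}-S_{XY}|\le\frac1{\sqrt\ell}+\frac{\eta}{\ln\ell}\,e^{-y_X-y_Y-2g},\tag{9}
$$
$$
|U[X,Y]-\Phi(S_{XY})|\le\frac{\eta\sqrt\ell}{\ln\ell}\,e^{-y_X-y_Y-2g}.\tag{10}
$$
Here $\eta>0$ can be made arbitrarily small by increasing $C_1$. It is chosen last.

Let $y$ be the height of the lowest internal node not yet formed. Put $s=e^{-2y}$ and $q=s\sqrt\ell$. Until a constant number $m_0$ of clusters remains, we maintain the invariant that every cluster is a clade of height less than $y+f$. Each cluster also has height at least $y-g$, since its parent is not yet formed.

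There is a sibling pair $(X_0,Y_0)$ with similarity $s$. It suffices to show that this pair has a higher score than every pair with similarity at most $s'=se^{-2f}$. The chosen pair then has its common ancestor below height $y+f$. Neither child of that ancestor can be an unformed node, so the pair consists of siblings and the invariant persists. Set $M=4(1+e^{2f})/f$.

*Case 1: $q\ge M\ln\ell$.* All clusters belong to $\mathcal L(y)$. Each member of $\mathcal L(y)$ is a cluster, an ancestor of one, or at most $1+g/f$ edges below one. Hence $|\mathcal L(y)|\le2^{g/f+3}m$. Since $U\ge0$, Lemma 4 gives $0\le\rho_X\le f/4$ for all $X$, once $K$ is large in terms of $f$ and $g$.

The right side of (9) is at most $\theta s/\ln\ell$, where $\theta=1/M+\eta$. For every real $x$ and every $S\le s'$,
$$
\phi(x)\ge\ln(s/\tau)-2\Lambda|x-s|/s,\qquad\phi(x)\le\ln(s'/\tau)+|x-S|/s'.
$$
For the first inequality, consider $x\ge s/2$ and $x<s/2$ separately. The second follows from $s'\ge\tau$ and the concavity of the logarithm. Averaging, and using $2\Lambda\le\ln\ell$, shows that $(X_0,Y_0)$ has score at least $\ln(s/\tau)-\theta-f/2$. Each competing pair has score at most $\ln(s/\tau)-2f+\theta e^{2f}$. The former is larger when $\eta\le1/M$.

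*Case 2: $q<M\ln\ell$.* Put $\bar q=\min\{1,q\}$. By (10), every entry of the current matrix $U$ is within $M\eta\bar q$ of its value under $\Phi$. Subtract $\Phi(0)$ from all entries, which does not affect the choice of a pair.

A node of height $y'\ge y$ has at most $2^{(y'-y)/f+1}$ clusters below it. The $j$th largest similarity between $X$ and another cluster is thus at most $s\big((j+1)/2\big)^{-2f/\ln2}$. By Lemma 3, the shifted correction terms satisfy
$$
|\rho_X|\le2M\eta\bar q+Cqm^{-c}.
$$
If $q\ge1$, then $y\le\frac14\ln\ell$, and the invariant gives $m\ge2^{(H-y-f)/g}\ge n^c$. The last term is then $o(1)$. If $q<1$, it is at most $c_1\bar q/10$ for $m\ge m_0$, where $m_0\ge4$ is a constant independent of $\eta$.

Every score is therefore within $(5M\eta+c_1/5)\bar q$ of $\Phi(S_{XY})-\Phi(0)$. By Lemma 3, $(X_0,Y_0)$ beats each competing pair when $\eta$ is small.

*The last $m_0$ clusters.* Now $q<1$, since otherwise $m\ge n^c$. All unformed nodes have height at most $y+m_0g$. As $\Phi$ is increasing, a large constant minus $\Phi(S_{XY})$ is an ultrametric with the correct topology on the clusters. By Lemma 3, its edges have length at least $\frac12c_1qe^{-2m_0g}$. The errors are at most $M\eta q$. For small $\eta$, Atteson's theorem shows that NJ completes the tree correctly. $\square$

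Counting topologies shows that every method needs $\Omega(\log n)$ sites, so Theorem 4 is nearly optimal below the Kesten–Stigum bound.

Above the bound, consider the complete binary tree with all edge lengths equal to $g>\frac12\ln2$. Here $R=O(e^{2H}/n)$, so NJ succeeds with $Ce^{4H}n^{-2}\ln^3n$ sites. This improves (2) by a factor of almost $n^2$. The following lower bound, in the manner of Mossel (2004), shows that the exponent is optimal for two states.

**Proposition 1.** *For $r=2$, any method that recovers every leaf labeling of this tree with probability at least $2/3$ needs $\ell\ge ce^{4H}/n^2$.*

*Proof.* Compare two trees that pair the four grandchildren of the root differently. Let $z_i\in\{\pm1\}$ be their labels, and let $b_i$ be the conditional mean of $z_i$ given the leaves below it.

Evans et al. (2000) bound the mutual information between a root and its leaves by the sum of the squared root-to-leaf similarities. With Pinsker's inequality, this gives $\mathbb Eb_i^2\le Cne^{-2H}$.

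Relative to the product of the four clades' marginal laws, one site has density $\mathbb E_z\prod_i(1+z_ib_i)$. This density is bounded below by a positive constant, because every value of $(z_1,\dots,z_4)$ has probability at least $c$. It has no terms linear in the $b_i$, which are independent and centered under the product law. The $\chi^2$-divergence between the two trees is therefore at most $Cn^2e^{-4H}$ per site, and the claim follows. $\square$

*Remark.* The clock is essential. In the complete binary tree with equal edge lengths $t$, add $3t$ to one pendant edge in each four-leaf clade. These clades become skewed, and Theorem 1 shows that NJ misses $\Omega(n)$ edges for all $\ell\le e^{(4-\epsilon)H}$. For $t<\frac12\ln2$, changing pendant edges alone thus raises the requirement from nearly logarithmic to polynomial, although pendant lengths have no effect on NJ when the distances are exact.

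## 4 Statistical efficiency on short trees

We now allow $f\le g\le1$ to depend on $n$, and assume no clock. Constants in this section do not depend on $f$ or $g$. The edges of $\Psi(T)$ have lengths in $[f,2g]$.

**Definition 2.** The *growth* $\vartheta$ of a topology is the least number such that, for every integer $j\ge1$, each connected subtree with diameter at most $j$ edges has at most $\vartheta j^2$ nodes.

**Lemma 5.** *A uniform tree has $\vartheta=O(\ln n)$ with high probability.*

*Proof.* Its shape is a critical binary Galton–Watson tree conditioned on having $n$ leaves, an event of probability at least $cn^{-3/2}$. In the unconditioned tree, let $Z_i$ count the nodes in generations $0,\dots,i$, and put $b_i=\ln\mathbb Ee^{\lambda Z_i}$. Then $b_0=\lambda$ and
$$
b_{i+1}=\lambda+b_i+\ln\cosh b_i\le\lambda+b_i+b_i^2/2.
$$
For $\lambda=1/(8j^2)$, induction gives $b_i\le2\lambda(i+1)$ for $i\le j$. Hence $\mathbb P\{Z_j\ge40j^2\ln n\}\le2n^{-5}$. Take a union bound over $j\le n$ and the subtrees at the first $2n$ nodes in preorder, and then condition. Finally, a connected subtree of $\Psi(T)$ with diameter $j$ lies within $j+1$ generations of some node. $\square$

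Suppose that all joins so far are correct. The roots of the clusters are then the leaves of a binary subtree $\mathcal T$ of $\Psi(T)$. Let $t(X,Y)$ count the edges between two of them. A *cherry* is a pair with $t(X,Y)=2$. Write $Q^*$ for the criterion computed from true distances.

**Lemma 6.** *If $(A,B)$ is not a cherry of $\mathcal T$, there are a cherry $(A',B')$ and a number $d\ge1$ such that*
$$
Q^*(A,B)-Q^*(A',B')\ge cf\sqrt{d/\vartheta},
$$
*and any two of $A,B,A',B'$ are at most $3d$ edges apart.*

*Proof.* Computing the contribution of each edge gives
$$
Q^*(X,Y)=\text{const}-\frac2{m-2}\sum_e|e|\,n_e(X,Y).
$$
Here $|e|$ is the length of $e$. The number $n_e(X,Y)$ is one if $e$ separates $X$ from $Y$. Otherwise it counts the clusters on the side of $e$ away from them.

The path from $A$ to $B$ has $p\ge1$ internal edges. After possibly exchanging $A$ and $B$, at least $p/2$ of these, including the first, have at most $m/2$ clusters on the side of $A$. Let $\mathcal S$ be that side of the first internal edge. Choose a cherry in $\mathcal S$ whose parent is $h$ edges below the root of $\mathcal S$, and put $d=p+h$. The distance condition holds, and $d\le m$.

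Passing from $(A,B)$ to this cherry decreases $Q^*$ by at least $fp/2$ through the path edges. Each of the $h$ descending edges, if it has $k$ clusters below it, contributes a further decrease of at least $2f(m-2k)/(m-2)\ge0$. This is at least $f$ when $k\le m/4$. Other edges contribute nothing.

If $\mathcal S$ has at most $m/4$ clusters, the total decrease is at least $fd/2$. If $m\le16$, the decrease $f/2$ suffices. Otherwise, descend through larger children to a subtree with more than $m/8$ and at most $m/4$ clusters. Its height is at least $c\sqrt{m/\vartheta}$. Choosing its deepest cherry gives a decrease of at least $cf\sqrt{m/\vartheta}$. $\square$

**Theorem 5.** *NJ recovers $\Psi(T)$ with high probability if*
$$
\ell\ge C_2\,\vartheta\,e^{2\Delta}\,\frac g{f^2}\,\ln n,
$$
*where $C_2$ is a sufficiently large constant.*

*Proof.* Put $\epsilon_{uv}=\hat S_{uv}/S_{uv}-1$. With high probability, all pairs have $\epsilon_{uv}^2\le Ce^{2\Delta}\ln n/\ell\le1/4$. The cap is then inactive, and the error $E=\hat D-D$ satisfies
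$$
|E[u,v]+\epsilon_{uv}|\le\epsilon_{uv}^2.\tag{11}
$$

Let $X,Y$ be disjoint sides of edges of $\Psi(T)$, with the weights given by correct joins. Let $k$ be a leaf outside both. The linear part of $E[Y,k]-E[X,k]$ is the sample mean of
$$
\Big\langle z_k,\ \sum_{u\in X}w_u\frac{z_u}{S_{ku}}-\sum_{v\in Y}w_v\frac{z_v}{S_{kv}}\Big\rangle.\tag{12}
$$
This variable has mean zero and absolute value at most $2e^\Delta$.

Root the tree at $k$. The vectors $z_v/S_{kv}$ form a martingale along the tree. Its increments are orthogonal, and the increment on $e$ has second moment at most $2|e|e^{2\Delta}$. In (12), the increments have coefficient $\pm1$ between the roots of $X$ and $Y$, coefficient $\pm2^{-j}$ at depth $j$ inside them, and zero elsewhere. The variance of (12) is thus at most $Cge^{2\Delta}t(X,Y)$.

Apply Bernstein's inequality and (11) to all $O(n^3)$ choices of $X,Y,k$, and then average over $k$. With high probability, any three distinct correct clusters satisfy
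$$
|E[X,Z]-E[Y,Z]|\le\nu\sqrt{t(X,Y)},
$$
where
$$
\nu=C\Big(e^\Delta\sqrt{\frac{g\ln n}\ell}+e^{2\Delta}\frac{\ln n}\ell\Big)\le\frac{Cf}{\sqrt{C_2\vartheta}}.
$$
By (4), replacing one member $Y$ of a pair by $Y'$ changes $Q-Q^*$ by at most $2\nu\sqrt{t(Y,Y')}$. At most two replacements lead from $(A,B)$ to the cherry of Lemma 6, for a total change of at most $4\nu\sqrt{3d}$. For large $C_2$, this is smaller than the gap in that lemma. Hence only a cherry can minimize $Q$, and the theorem follows by induction. $\square$

Consider a uniform tree whose edge lengths are all of order $f=O(n^{-1/2})$. Its diameter is bounded in probability, so Lemma 5 and Theorem 5 give a sample length of order $f^{-1}\log^2n$. No method can work with $o(1/f)$ sites, since almost all edges then carry no mutation. For $f=n^{-1/2}$, the bound $n\log n$ from (2) drops to $\sqrt n\log^2n$.

## 5 Concluding remarks

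Both behaviors seen in the experiments of Csűrös (2002) have asymptotic counterparts. At low mutation probabilities, NJ uses the data almost as well as possible on typical trees. At high ones, it keeps missing a fixed fraction of the edges at sample lengths far beyond those that HGT/FP requires.

The cause of that failure is a systematic error. Saturated distances average out to nearly the same value for neighboring leaves, so the correction for unequal rates is lost and NJ in effect assumes a clock. Reweighting the reduction step, as BioNJ does, cannot repair this. When the clock does hold, the same averaging lets NJ resolve divergences much deeper than any individual distance can measure.

Several questions remain. Theorem 3(a) gives the threshold for recovering almost all edges of a Yule–Harding tree, and the exponent for exact recovery may be larger. Theorem 4 uses a cap at the noise level, and we do not know whether it holds for much larger caps. Our proofs use the symmetry of Neyman's model. They also do not cover Weighbor, whose selection criterion is different.
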